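# Convergence and Near-Optimality of Non-Normalized Tâtonnement under the Strong Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete time tâtonnement without price normalization is studied under the strong axiom of revealed preference. If excess demand is locally Lipschitz and has the usual boundary behavior, nominal prices converge to an equilibrium without any curvature condition. Speed is analyzed for economies in which excess demand is defined at all nonzero prices and free goods are never in excess supply. If such an economy is $L$-Lipschitz, the iteration $p\mapsto(p+z(p))^+$, started from a price level at most $L$, reaches $\|z\|\le\varepsilon$ in $O((L/\varepsilon)^2\log(L/\varepsilon))$ rounds. With sufficiently many commodities, every mechanism based on local information needs $\Omega((L/\varepsilon)^2/\log^2(L/\varepsilon))$ rounds in the worst case, even with memory, randomization, and all derivatives of demand. When continuity is prescribed at a single scale, tâtonnement with unit steps is optimal up to an absolute constant.

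Key words: tâtonnement, strong axiom, convergence, price mechanisms, lower bounds

JEL Classification: C62, C63, D51

## 1 Introduction

Raising each price in proportion to its excess demand looks like a wasteful way of finding an equilibrium, because it ignores both past observations and cross-price effects. This paper shows that little is wasted when there are many commodities and demand satisfies the strong axiom of revealed preference. For a class of such economies with bounded demand, non-normalized tâtonnement is as fast in the worst case, up to logarithmic factors, as any mechanism that uses local information.

In continuous time, tâtonnement is stable under the weak axiom, see Arrow et al. (1959). Discrete time is more delicate, see Uzawa (1960) and Saari (1985). Kitti (2005) obtains convergence by leaving the prices unnormalized and assuming in addition that the excess demand surface is curved at the equilibrium. He derives the curvature from a second order weak axiom, which he distinguishes from the strong axiom of Houthakker (1950). He also suggests that the iteration could serve as an auction. We take up two resulting questions: what does Houthakker's axiom imply for the iteration, and could another auction do better?

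The known speed estimates for tâtonnement mostly use further structure, such as gross substitutes (Cole and Fleischer, 2008) or a convex potential (Cheung et al., 2013). Goktas et al. (2025) treat a class that includes economies satisfying the weak axiom, but they use an extragradient process. For Lipschitz mappings with the corresponding property, pseudomonotonicity, extragradient methods reach a residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps, see Dang and Lan (2015). For monotone mappings the optimal order is $\varepsilon^{-1}$, see Yoon and Ryu (2021), and for gradients of convex functions it is $\varepsilon^{-1/2}$. We know of no earlier result that decides whether revealed preference axioms permit a similar acceleration.

Three theorems are proved. First, the strong axiom and Lipschitz continuity make nominal prices converge, although they do not imply the curvature condition. Second, they give a bound on the number of rounds that is independent of the number of commodities. Here demand is assumed to be bounded, and its continuity is measured also at prices with negative components, although these are never quoted. Third, no local mechanism can improve the exponent of this bound. This covers mechanisms that observe the Jacobian, like those considered by Smale (1976) and Saari and Simon (1978).

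Several ideas are borrowed. That a growing norm acts as an adaptive step size is familiar from scale-invariant optimization, see Arora et al. (2019). The convergence proof adapts the length estimates of Manselli and Pucci (1991) and Daniilidis et al. (2019). The upper bounds combine the perceptron argument of Novikoff (1962) with an inscribed ball, as in the quasiconvex method of Nesterov (1984). The lower bound hides signs in the manner of Nemirovsky and Yudin (1983). Its new ingredient is a hierarchy of wants that hides them while keeping demand both rational and Lipschitz.

Section 2 describes the economies and the processes. Convergence is proved in Section 3, and speed is analyzed in Section 4. Section 5 contains the lower bound. The lemmas are proved in the Appendix.

## 2 The Model

### 2.1 Excess Demand Function

There are $n\ge2$ commodities. Vector inequalities and the positive part $p^+$ are taken componentwise. The Euclidean norm $\|p\|$ is called the price level. An equilibrium is a nonzero $p^*\ge0$ with $z(p^*)=0$.

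A *standard economy* is a mapping $z$ defined for $p>0$ with the following properties:

(P1) $z$ is continuous.

(P2) $p\cdot z(p)=0$.

(P3) $z$ is positively homogeneous of degree zero.

(P4) $z$ is bounded from below.

(P5) If $p^k\to p\ne0$ and $J=\{j:p_j=0\}\ne\emptyset$, then $\max_{j\in J}z_j(p^k)\to\infty$.

Uniform speed estimates call for demand that stays finite. A *bounded economy* is a mapping $z:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ with the following properties:

(B1) $z$ is continuous and positively homogeneous of degree zero.

(B2) $p\cdot z(p)\le0$, with equality when $p\ge0$.

(B3) $z_j(p)\ge0$ when $p_j\le0$.

These hold, for example, when each consumer maximizes a continuous, strictly increasing, strictly quasiconcave utility function over the affordable part of a box that has the endowment in its interior.

Both kinds of economies have equilibria, see Mas-Colell et al. (1995, Section 17.C). In the bounded case the existence theorem gives $z(p^*)\le0$, and (B2) and (B3) turn this into equality.

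The modulus of continuity of a bounded economy is
$$\omega(\delta)=\sup\{\|z(q)-z(p)\|:\ p\ge0,\ \|p\|=1,\ q\ne0,\ \|q-p\|\le\delta\}.$$
The economy is *$L$-Lipschitz* if $\omega(\delta)\le L\delta$ for all $\delta>0$. Letting $q\to0$ along an equilibrium ray then gives $\|z(p)\|\le L$ for $p\ge0$.

### 2.2 Revealed Preference

Write $p\succ q$ if $p\cdot z(q)\le0$ and $z(p)\ne z(q)$. Let $\succ^*$ be the transitive closure of $\succ$. The *strong axiom* (SA) says that $\succ$ has no cycles. It holds when there is a representative consumer with single-valued demand, whatever the income effects.

Under the SA,
$$p\succ^*q\implies q\cdot z(p)>0.\tag{1}$$
Indeed, suppose $q\cdot z(p)\le0$. If $z(q)\ne z(p)$, then $q\succ p$ closes a cycle. If $z(q)=z(p)$, a cycle is obtained by replacing $q$ with $p$ in the last link.

In particular, $p^*\cdot z(p)>0$ whenever $p^*$ is an equilibrium and $z(p)\ne0$. Kitti's curvature condition strengthens this as follows:

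(C2) There are an equilibrium $p^*$ with $\|p^*\|=1$ and $\sigma>0$ such that $p^*\cdot z(p)\ge\sigma\|z(p)\|^2$ whenever $\|z(p)\|$ is small enough.

We say that (C2) holds *globally* if the inequality holds for all nonzero $p\ge0$.

### 2.3 Iterative Price Adjustment Processes

We write $z^k=z(p^k)$, $r_k=\|p^k\|$, and $d^k=p^{k+1}-p^k$. All processes stop if $z^k=0$.

For a bounded economy and a nonzero $p^0\ge0$ we consider Uzawa's rule without normalization,
$$p^{k+1}=(p^k+z^k)^+,\tag{2}$$
and its version with unit steps,
$$p^{k+1}=(p^k+z^k/\|z^k\|)^+.\tag{3}$$
Neither has a step size parameter. Both have the form $p^{k+1}=(p^k+v^k)^+$ with $p^k\cdot v^k=0$. Since $d^k_j=\max\{v^k_j,-p^k_j\}$, we have
$$d^k\ge v^k,\qquad d^k\cdot v^k\ge\|d^k\|^2,\qquad r_k^2+\|d^k\|^2\le r_{k+1}^2\le r_k^2+\|v^k\|^2.\tag{4}$$
By (B3), the rest points of (2) are exactly the equilibria.

For a standard economy and $p^0>0$ we use Kitti's process
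$$p^{k+1}=p^k+\mu_kz^k,\qquad \mu_k=\min\{\gamma_k,M/\|z^k\|\}.\tag{5}$$
Here $M>0$ is fixed and $\gamma_k>0$ satisfies $p^k+\gamma_kz^k>0$. The previous value $\gamma_{k-1}$ is retained whenever it has this property. Thus $\gamma_k$ is nonincreasing, and $r_{k+1}^2=r_k^2+\|d^k\|^2$.

## 3 Convergence Analysis

The price level rises in every round outside equilibrium. The main task is to show that its total rise is finite.

**Theorem 1.** *Let $z$ satisfy the SA.*

*(a) If $z$ is a Lipschitz bounded economy, the process (2) converges to an equilibrium for every nonzero $p^0\ge0$.*

*(b) If $z$ is a locally Lipschitz standard economy, the process (5) converges to an equilibrium for every $p^0>0$.*

Two lemmas are needed. The first says that a bounded sequence has finite length if it never moves appreciably away from its own later terms.

**Lemma 1.** *For every $n$ there is $\lambda>0$ such that a bounded sequence in $\mathbb R^n$ satisfying*
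$$\|x^{k+1}-x^m\|\le\|x^k-x^m\|+\lambda\|x^{k+1}-x^k\|\quad\text{for all }m>k\tag{6}$$
*has $\sum_k\|x^{k+1}-x^k\|<\infty$.*

The second applies this to relative prices.

**Lemma 2.** *Let a standard or bounded economy satisfy the SA. Let $p^k\ge0$ be prices with $z^k\ne0$, and let $\mu_k>0$. Suppose that*
$$\mu_k\|z^k\|/r_k\to0,\qquad d^k=\mu_kz^k+o(\mu_k\|z^k\|),\qquad z^{k+1}=z^k+o(\|z^k\|).$$
*Then $r_k$ is bounded.*

**Proof of Theorem 1.** We may assume that $z^k\ne0$ for all $k$. In both cases $r_k$ is nondecreasing, and by (1) so is $p^*\cdot p^k$ for every equilibrium $p^*$. If $r_k$ is bounded, it follows that $\|p^k-p^*\|$ converges for every equilibrium. Hence, it suffices to show that $r_k$ is bounded and that some accumulation point is an equilibrium.

(a) Suppose that $r_k\to\infty$. Then $\|z^k\|/r_k\to0$, and $\|z^{k+1}-z^k\|\le L\|z^k\|/r_k$. Put $q=p^k+z^k$ and $J=\{j:q_j<0\}$. For $j\in J$ we have $z_j(q)\ge0>z^k_j$, so that
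$$\|d^k-z^k\|\le\|(z_j^k)_{j\in J}\|\le\|z(q)-z^k\|\le L\|z^k\|/r_k.$$
Lemma 2 with $\mu_k=1$ gives a contradiction. Thus $r_k$ is bounded, and $d^k\to0$ by (4). Every accumulation point is therefore a nonzero rest point of (2).

(b) The set $E$ of equilibria of norm one is a compact subset of the open orthant. For every $\eta>0$ there is $c>0$ such that
$$p^*\cdot z(x)\ge c\|z(x)\|\quad\text{when }p^*\in E,\ x>0,\ \|x\|=1,\ \operatorname{dist}(x,E)\ge\eta.\tag{7}$$
This follows by compactness. At interior limit points we use (1). At the boundary, (P4) and (P5) show that every limit of $z/\|z\|$ is a nonnegative unit vector.

Put $x^k=p^k/r_k$, $h_k=\|d^k\|/r_k$, and $D_k=\operatorname{dist}(x^k,E)$. Suppose that $r_k\to\infty$. Then $h_k\to0$, and $\sum h_k=\infty$ because $r_{k+1}^2=r_k^2(1+h_k^2)$.

The point $x^{k+1}$ is the projection of $x^k+d^k/r_k$ on the unit ball. Hence $D_{k+1}\le D_k+h_k$. When $D_k\ge\eta$, (7) gives in addition
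$$D_{k+1}^2\le D_k^2-2ch_k+h_k^2.$$
These inequalities imply $\limsup D_k\le\eta$, and so $D_k\to0$. Thus $x^k$ eventually stays in a compact set on which $z$ has a Lipschitz constant $L$, and
$$\|z^{k+1}-z^k\|\le Lh_k\le L\gamma_0\|z^k\|/r_k.$$
This contradicts Lemma 2, so $r_k$ is bounded.

Suppose finally that no accumulation point is an equilibrium. Then $D_k$ is bounded away from zero. By (7) and the boundedness of $p^*\cdot p^k$ we get $\sum\|d^k\|<\infty$, so $p^k\to\tilde p\ne0$.

If $J=\{j:\tilde p_j=0\}$ were nonempty, (P4) and (P5) would make $\sum_{j\in J}p_j^k$ eventually increasing, which is impossible. Hence $\tilde p>0$, and there is $\gamma'>0$ such that $p^k+\gamma'z^k>0$ for all large $k$. From then on a value $\gamma_k\le\gamma'$ is never changed, so $\inf\gamma_k>0$. Now $d^k\to0$ gives $z(\tilde p)=0$, a contradiction. □

### 3.1 An Economy without Curvature

The assumptions of Theorem 1(b) do not imply (C2). Take $n=3$ and identify the plane $\sum p_j=1$ with $\mathbb R^2$, with the barycenter as the origin. Fix a unit vector $e$. The circles
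$$x=(r-r^2)e+rf,\qquad\|f\|=1,\quad0<r\le1/10,$$
are strictly nested and shrink to the origin. On them define $z=\|x\|\,((p\cdot f)\mathbf 1-f)$, where $\mathbf 1$ is the vector of ones. At the origin put $z=0$.

Let $\beta=\|f+e\|$. Differentiation gives $f\cdot dx=v\,dr$, where $v=2r+(1-2r)\beta^2/2$, and $\|Df\|\le(1+\beta/v)/r$. Since $\|x\|\le r(\beta+r)$, the product $\|x\|\|Df\|$ is bounded. Thus $z$ is Lipschitz.

When $\beta=\sqrt r$, however, $f\cdot x\le2r^2$ while $\|x\|\ge r(\sqrt r-r)$. For the barycenter $p^*$ we get
$$p^*\cdot z/\|z\|^2\le f\cdot x/\|x\|\to0,$$
so (C2) fails.

To complete the economy, choose a level curve of $-\sum\log p_j$ that surrounds the last circle. Outside it use the Cobb-Douglas excess demand $z_j=1/(3p_j)-1$. Fill the annulus with the zero sets of the convex combinations of the strictly convex functions defining its two boundaries. There let $f$ be the outer unit normal of these curves, and interpolate the positive factor of $(p\cdot f)\mathbf 1-f$ in a Lipschitz manner.

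All the curves are nested and strictly convex, so $p\succ q$ puts $p$ outside the curve through $q$. Hence, the SA holds.

## 4 Speed of Adjustment

Let $\tau(\varepsilon)$ be the first $k$ for which $\|z^k\|\le\varepsilon$. None of the following bounds depends on $n$.

**Theorem 2.** *Let $z$ be a bounded economy.*

*(a) If $z$ satisfies the SA and is $L$-Lipschitz, then for the process (2) and $0<\varepsilon<L$,*
$$\tau(\varepsilon)\le\frac{40L}{\varepsilon^2}\Big(\|p^0\|+82L\lceil\log_2(L/\varepsilon)\rceil\Big).$$

*(b) If $z$ satisfies the SA, then for the process (3) and every $\delta\in(0,1/2]$,*
$$\tau(8\omega(\delta))\le25/\delta^2+5\|p^0\|/\delta.$$

*(c) If (C2) holds globally, then for the process (2), $\tau(\varepsilon)\le(1+\sigma\|p^0\|)/(\sigma\varepsilon)^2$.*

Part (c) is a quantitative form of Kitti's argument. It is included because it will turn out to be optimal.

Without (C2), the process need not approach the equilibrium at any definite rate in a given round. The next lemma provides another price vector that it does approach at such a rate.

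**Lemma 3.** *Let a bounded economy satisfy the SA, and let $0<\delta\le1/2$. Let $\bar p\ge0$ satisfy $z(\bar p)\ne0$ and $\|z(\bar p)\|\ge8\omega(\delta)$. Then there is a unit vector $u\ge0$ such that*
$$u\cdot z(p)\ge(\delta/5)\|z(p)\|$$
*for every $p$ for which $\bar p\succ^*p$ does not hold.*

**Proof of Theorem 2.** We start with an observation on the process (2). Suppose that a unit vector $u\ge0$ satisfies $u\cdot z^k\ge\sigma\|z^k\|^2$ for $a\le k\le m$, and put $S=\sum_{k=a}^m\|z^k\|^2$. By (4), $\sigma S\le r_{m+1}$ and $r_{m+1}^2\le r_a^2+S$. Consequently,
$$\sigma S\le r_{m+1}\le r_a+1/\sigma.\tag{8}$$
Taking $u=p^*$ and $a=0$ proves (c).

(b) Suppose that $\|z^k\|>8\omega(\delta)$ for $k<T$. By the SA, one of the prices $p^0,\dots,p^{T-1}$, say $\bar p$, satisfies $\bar p\succ^*p^k$ for no $k<T$. Lemma 3 and (4) give
$$T\delta/5\le u\cdot p^T\le r_T\le(r_0^2+T)^{1/2}.$$
Solving for $T$ gives the claim.

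(a) Suppose that $\|z^k\|>\varepsilon$ for $k<T$. The same choice of $\bar p$, with $\delta=\varepsilon/(8L)$, gives
$$T\varepsilon^2/(40L)\le r_T.\tag{9}$$
It remains to bound $r_T$, and we may assume that $r_T>L$. Let $k_0$ be the first index with $r_{k_0}>L$. Then $r_{k_0}\le r_0+2L$. For $k_0\le k<T$, Walras' law and (4) yield
$$p^k\cdot z^{k+1}=-d^k\cdot z^{k+1}\le-(1-L/r_k)\|d^k\|^2<0.$$
Hence $p^k\succ p^{k+1}$.

We divide these rounds into stages. Suppose that a stage begins at $a<T$, the first one at $k_0$. Put $B=\max_{a\le k<T}\|z^k\|$, and end the stage at the last $m<T$ with $\|z^m\|>B/2$.

By the SA, $p^m\succ^*p^k$ fails for $a\le k\le m$. Lemma 3 with $\bar p=p^m$ and $\delta=B/(16L)$ therefore gives $u\cdot z^k\ge\|z^k\|^2/(80L)$ throughout the stage. By (8), the price level rises by at most $80L$ during it.

The number $B$ is at least halved from one stage to the next, and it stays in $(\varepsilon,L]$. There are thus at most $\lceil\log_2(L/\varepsilon)\rceil$ stages. Inserting the resulting bound on $r_T$ in (9) completes the proof. □

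## 5 A Lower Bound for Local Price Mechanisms

A *local mechanism* quotes nonzero price vectors $p^0,p^1,\dots$. Each quote may depend on random draws and on the germs of $z$ at all earlier quotes. In other words, for given draws, two economies that agree in some neighborhood of each earlier quote lead to the same next quote. The mechanism thus sees all existing derivatives, and its memory and computations are unrestricted. Its final answer counts as a quote.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $T\ge1$ be an integer, let $A>0$, and fix a local mechanism for $4T+1$ commodities. Consider the conditions:*

*(I) $\omega(\delta)\le CA(\delta\sqrt T)^{1/2}$ for all $\delta>0$, and (C2) holds globally with $\sigma=1/(CA\sqrt T)$.*

*(II) $z$ is $L$-Lipschitz with $L=CA\sqrt T\log(2T)$.*

*For each of them there is a bounded economy, satisfying that condition and the SA, in which $\|z(p^k)\|=A$ for all $k<T$ with probability at least $1-e^{-T/2}$.*

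Taking $A=2\varepsilon$ in (II), and $A=9\varepsilon$ and $A=2\varepsilon$ in (I), gives the following comparison with Theorem 2.

**Corollary 1.** *Consider the classes of bounded economies satisfying the SA that are listed below. There is an absolute $c>0$ with the following property. If $T\ge2$ does not exceed the last entry of a row, then every local mechanism for $4T+1$ commodities misses the target in its first $T$ quotes, with probability at least $1/2$, in some economy of that class.*

| Class | Target for $\lVert z\rVert$ | Rounds of tâtonnement | Lower bound |
|---|---|---|---|
| $L$-Lipschitz, $L\ge2\varepsilon$ | $\varepsilon$ | $O((L/\varepsilon)^2\log(L/\varepsilon))$ for (2) with $r_0\le L$ | $c(L/\varepsilon)^2/\log^2(L/\varepsilon)$ |
| $\omega(\delta)\le\varepsilon$, $\delta\le1/2$ | $8\varepsilon$ | $O(\delta^{-2})$ for (3) with $r_0\le1$ | $c\delta^{-2}$ |
| (C2) globally | $\varepsilon$ | $O((\sigma\varepsilon)^{-2})$ for (2) with $r_0\le1/\sigma$ | $c(\sigma\varepsilon)^{-2}$ |

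Note that the single process (3) attains the second bound for all $\delta$ and $\varepsilon$ at once.

### 5.1 Economies with a Hierarchy of Wants

Let $N=4T$ and $s\in\{-1,1\}^N$. We use nonnegative, convex, continuously differentiable functions $g_0,\dots,g_N$ on $\mathbb R^N$, chosen according to the condition to be met:
$$\begin{array}{llll}
\text{(I)}&R=4,&g_0(y)=\sum_i[(|y_i|-3)^+]^2,&g_i(y)=[(2-s_iy_i)^+]^2,\\[4pt]
\text{(II)}&R=2\log(20N),&g_0(y)=2e^{-R}\sum_i\cosh y_i,&g_i(y)=2e^{-s_iy_i}.
\end{array}$$
The function $g_i$ can be read as the intensity of the $i$th want. The wants enter demand in the order of their indices until their total intensity reaches one. The later wants then have no effect on demand.

Formally, for $0\le t\le N$ let
$$G_t=g_0+\sum_{i=1}^Na_i(t)g_i,\qquad a_i(t)=\min\{1,(t-i+1)^+\}.$$
The convex set $K=\{g_0\le1\}$ lies in $[-R,R]^N$. The point $y^*=(R/2)s$ satisfies $G_N(y^*)\le1/4$, since this value is zero in case (I) and at most $4Ne^{-R/2}=1/5$ in case (II).

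For $y\in K$ choose $t$ such that $G_t(y)=\min\{1,G_N(y)\}$, and put $F(y)=\nabla G_t(y)$. The choice of $t$ is immaterial, because $\nabla g_i$ vanishes where $g_i$ does. When $G_N(y)\ge1/2$, convexity gives
$$F(y)\cdot(y-y^*)\ge1/4.\tag{10}$$

Let $\chi=\min\{1,(2G_N-1)^+\}$. On $K$ define $\Phi=\chi F/\|F\|$, with $\Phi=0$ where $\chi=0$. Outside $K$ put $\Phi(y)=\Phi(\pi y)$, where $\pi$ is the projection on $K$. On the boundary of $K$ we have $\chi=1$ and $F=\nabla g_0$. Hence, for $y\notin K$, $\Phi(y)$ is the unit vector from $\pi y$ to $y$, and it does not depend on $s$.

Number the commodities $0,\dots,N$, and put $\rho=1/(R\sqrt N)$. For $p_0>0$ write $p=p_0(1,x)$ and $x=\rho(R\mathbf 1+y)$, and define
$$z(p)=\frac{AZ}{\max\{1,\|Z\|\}},\qquad Z=\big(x\cdot\Phi(y),\,-\Phi(y)\big).\tag{11}$$
For $p_0\le0$ put $z(p)=(A,0,\dots,0)$. Observe that $\|z\|=A$ whenever $\chi=1$.

**Lemma 4.** *There is an absolute constant $C'$ such that $\|\Phi(y)-\Phi(y')\|\le C'\|y-y'\|^\kappa$, where $\kappa=1/2$ in case (I) and $\kappa=1$ in case (II).*

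**Lemma 5.** *For every $s$, the mapping $z$ is a bounded economy that satisfies condition (I) or (II), respectively.*

**Lemma 6.** *For every $s$, the mapping $z$ satisfies the SA.*

**Proof of Theorem 3.** At a quote with $p_0\le0$ we have $\|z\|=A$, and the germ of $z$ is independent of $s$. Consider a quote with $p_0>0$, and let $j$ be the first index with $s_jy_j\le0$, if there is one. Then $g_j(y)\ge2$, so $G_j>1$ in a neighborhood of $y$. In this neighborhood $\chi=1$, and the wants after the $j$th have weight zero. Hence $\|z\|=A$, and the germ is determined by $s_1,\dots,s_j$.

Fix the draws of the mechanism and choose $s$ uniformly at random. We expose the signs in order, and only as needed. If an exposed sign already has $s_jy_j\le0$ at the current quote, nothing new is exposed. Otherwise new signs are exposed until one has this property or none is left. The exposed signs determine every answer.

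Conditionally on the past, each new sign ends the current round with probability at least $1/2$. A quote with $\|z\|\ne A$ can occur among the first $T$ only if all $4T$ signs are exposed and fewer than $T$ of them end a round. By comparison with fair coins and Hoeffding's inequality, the probability of this is at most
$$\Pr[\operatorname{Bin}(4T,1/2)\le T]\le e^{-T/2}.$$
Averaging over the draws shows that the same bound holds for some fixed $s$. Lemmas 5 and 6 complete the proof. □

The construction also bears on variational inequalities. By Lemmas 4 and 6, the field $\Phi$ of case (II) is pseudomonotone and has an absolute Lipschitz constant. It has a zero within distance $O(\sqrt T\log(2T))$ of the origin. Yet in the worst case, $T$ local evaluations are unlikely to find a point with $\|\Phi\|<1$. Thus, in high dimension, the $T^{-1/2}$ residual bound of the extragradient method is optimal for pseudomonotone mappings up to a logarithm.

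## 6 Conclusion

In Lipschitz economies, Houthakker's axiom can replace curvature as a condition for the convergence of non-normalized tâtonnement. In bounded economies with many commodities it also makes the process nearly optimal. The acceleration that is possible for monotone or potential excess demand does not follow from rationality alone.

A factor $\log^3(L/\varepsilon)$ separates our Lipschitz bounds for the process (2), whereas the other two comparisons in Corollary 1 are exact up to constants. We also do not know whether parts (a) and (b) of Theorem 2 remain valid when the assumptions are imposed only at nonnegative prices.

## Appendix: Proofs of the Lemmas

**Proof of Lemma 1.** Let $\alpha=(2n+2)^{-1/2}$, and let $\mathcal N$ be a finite $\alpha/2$-net of the unit sphere. Put $\Lambda=8|\mathcal N|/\alpha$ and $\lambda=1/(8n(\Lambda+1))$. Let $\ell(i,j)$ and $D(i,j)$ be the length and the diameter of $x^i,\dots,x^j$. We prove $\ell(a,b)\le\Lambda D(a,b)$ by induction on $b-a$. The case $a=b$ is trivial.

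For $a\le i<j\le b$, the induction hypothesis gives
$$\ell(i,j)\le\ell(i,j-1)+D(i,j)\le(\Lambda+1)D(i,j).$$
Summing (6) shows that $\|x^l-x^j\|\le\|x^i-x^j\|+D(i,j)/(8n)$ for $i\le l\le j$. Hence $D(i,j)\le4\|x^i-x^j\|$. Summing (6) once more yields
$$\|x^j-x^m\|\le\|x^i-x^m\|+\|x^i-x^j\|/(2n),\qquad a\le i\le j\le m\le b.\tag{12}$$

Fix $i<b$ with $x^{i+1}\ne x^i$. By (12) with $j=i+1$ and the triangle inequality,
$$\|x^m-x^i\|\ge\|x^{i+1}-x^i\|/4\quad\text{for }i<m\le b.$$
Let $v^m$ be the unit vector from $x^i$ to $x^m$. Squaring (12) gives $v^j\cdot v^m\ge-1/(2n)$. By Carathéodory's theorem, every $w$ in the convex hull of these vectors satisfies
$$\|w\|^2\ge\frac{1+1/(2n)}{n+1}-\frac1{2n}=\alpha^2.$$
The direction of the shortest such $w$ has inner product at least $\alpha$ with every $v^m$. Therefore some $e\in\mathcal N$ satisfies
$$e\cdot(x^m-x^i)\ge\alpha\|x^{i+1}-x^i\|/8\quad\text{for }i<m\le b.$$

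Every term of $W_i=\sum_{e\in\mathcal N}\min_{i\le m\le b}e\cdot x^m$ is nondecreasing in $i$. Thus $W_{i+1}-W_i\ge\alpha\|x^{i+1}-x^i\|/8$. Since $W_b-W_a\le|\mathcal N|D(a,b)$, the induction is complete. □

**Proof of Lemma 2.** By Walras' law,
$$p^k\cdot z^{k+1}=-d^k\cdot z^{k+1}=-\mu_k\|z^k\|^2(1+o(1)).$$
Hence $p^k\succ p^{k+1}$ for large $k$. Put $x^k=p^k/r_k$. By (1), $(x^m-x^{k+1})\cdot z^{k+1}\ge0$ for large $k$ and all $m>k$.

Let $h_k=\mu_k\|z^k\|/r_k$. Since $z^k$ is orthogonal to $p^k$, the assumptions give
$$r_{k+1}/r_k=1+o(h_k),\qquad x^{k+1}-x^k=h_kz^{k+1}/\|z^{k+1}\|+o(h_k).$$
If $x^m\ne x^{k+1}$, let $e$ be the unit vector from $x^{k+1}$ to $x^m$. Then
$$\|x^m-x^k\|\ge e\cdot(x^m-x^k)\ge\|x^m-x^{k+1}\|-o(h_k),$$
uniformly in $m$. A tail of the sequence therefore satisfies (6). Lemma 1 gives $\sum h_k<\infty$, and so $r_k$ is bounded. □

**Proof of Lemma 3.** Scale $\bar p$ to norm one. Put $\bar z=z(\bar p)$, $\nu=\bar z/\|\bar z\|$, and $v=\bar p+(\delta/2)\nu$.

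On $J=\{j:v_j<0\}$ we have $z_j(v)\ge0>\bar z_j$. Hence $\|(\bar z_j)_{j\in J}\|\le\omega(\delta)\le\|\bar z\|/8$, and so $\|v^+-v\|\le\delta/16$.

Let $\|q-v^+\|\le\delta/4$. Then $\|q-\bar p\|\le\delta$ and $(q-\bar p)\cdot\nu\ge3\delta/16$. Therefore,
$$(q-\bar p)\cdot z(q)\ge3\delta\|\bar z\|/16-\delta\omega(\delta)>0.$$
By (B2), $\bar p\cdot z(q)<0$, and thus $\bar p\succ q$.

If $q\cdot z(p)\le0$, then either $q\succ p$ or $z(p)=z(q)$. Both imply $\bar p\succ^*p$. For the prices $p$ in the statement we therefore have $q\cdot z(p)>0$ throughout the ball, which gives $v^+\cdot z(p)\ge(\delta/4)\|z(p)\|$. Since $0<\|v^+\|\le5/4$, we may take $u=v^+/\|v^+\|$. □

**Proof of Lemma 4.** Since $\pi$ is nonexpansive, it suffices to work in $K$. There $G_t\le1$ for the chosen $t$, which gives $\|F\|\le4$ in both cases. In particular, $\chi$ is 8-Lipschitz.

The intensities
$$b_i=a_ig_i=\min\{1,G_i\}-\min\{1,G_{i-1}\}$$
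are continuous functions of $y$. The functions $G_i$ are convex, so a segment in $K$ splits into finitely many intervals on each of which the largest $j$ with $G_j\le1$ is constant. On such an interval $b_i=g_i$ for $1\le i\le j$, $b_{j+1}=1-G_j$ if $j<N$, and the later $b_i$ vanish. Dots denote derivatives along the segment at unit speed.

*Case (I).* Put $u_i=(2-s_iy_i)^+$, $w_i=a_iu_i$, and $v_i=(|y_i|-3)^+$. Then $b_i=w_iu_i$ and
$$F_i=2\operatorname{sgn}(y_i)v_i-2s_iw_i.$$
The two terms never have opposite signs, so $\|F\|^2\ge4(\|v\|^2+\|w\|^2)$. At most one weight is fractional, and $u_i\le6$. Hence $G_t\le\|F\|^2/4+3\|F\|$, which gives $\|F\|\ge1/7$ wherever $\chi>0$.

On each interval, the Cauchy-Schwarz inequality and $G_j\le1$ give
$$\sum_i|\dot b_i|\le|\dot g_0|+2\sum_{1\le i\le j}|\dot g_i|\le6.$$
Let primes refer to a second point $y'$ at distance $d$. If $w_i>w_i'$, then
$$(w_i-w_i')u_i=b_i-b_i'+w_i'(u_i'-u_i)\le|b_i-b_i'|+u_i|u_i-u_i'|.$$
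Multiplying by $(w_i-w_i')/u_i\le1$ and applying the arithmetic-geometric mean inequality gives
$$(w_i-w_i')^2\le2|b_i-b_i'|+(u_i-u_i')^2.$$
By symmetry this holds for every $i$, so $\|w-w'\|^2\le12d+d^2$. Thus $\|F-F'\|\le10\sqrt d$ for $d\le1$. The claim follows because $\Phi=\chi F/\max\{\|F\|,1/7\}$ and $\|\Phi\|\le1$.

*Case (II).* For fixed $t$ we have $G_t=\sum_ih_i(y_i)$, where $h_i=\alpha_ie^{y_i}+\beta_ie^{-y_i}$ and $\alpha_i\beta_i\le3e^{-R}$. Moreover, $h_i''=h_i$ and $(h_i')^2=h_i^2-4\alpha_i\beta_i$. Where $\chi>0$ we have $\sum h_i^2\ge1/(4N)$, and hence
$$\|F\|^2\ge\sum_ih_i^2-\frac{12}{400N}\ge\frac14\sum_ih_i^2.$$
Thus $\|D^2G_t\|\le2\|F\|$.

On an interval with $j<N$, differentiating $G_t(y)=1$ gives $\dot a_{j+1}g_{j+1}=-F\cdot\dot y$. Consequently,
$$\dot F=D^2G_t\,\dot y-(F\cdot\dot y)\,\frac{\nabla g_{j+1}}{g_{j+1}}.$$
The last quotient is a unit vector, and the last term is absent when $j=N$. Therefore $\|\dot F\|\le3\|F\|$ wherever $\chi>0$. Since $F_i=\partial_ig_0-s_ib_i$ is continuous, $\Phi$ is 11-Lipschitz. □

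**Proof of Lemma 5.** Property (B2) is immediate from (11), and (B3) is clear when $p_0\le0$.

Suppose that $p_0>0$ and $p_j\le0$. Then $y_j\le-R$ and $g_0(y)\ge1$. Hence $\Phi(y)$ is a positive multiple, and $y-\pi y$ a nonnegative multiple, of $\nabla g_0(\pi y)$. If $\Phi_j$ were positive, so would be $(\pi y)_j$ and $y_j$. Thus $z_j\ge0$.

We next estimate the modulus, which also gives (B1). The set $X=\rho(R\mathbf 1+K)$ lies in the ball of radius 2. We claim that unit vectors $p,q$ at distance $d$ satisfy
$$\|z(p)-z(q)\|\le C''A(d/\rho)^\kappa\tag{13}$$
with an absolute $C''$. As $\|z\|\le A$ and $\rho\le1$, we may assume that $d\le1/100$. The short arc from $p$ to $q$ then lies in $\{p_0\ge1/20\}$ or in $\{p_0\le1/10\}$.

In the first region $x$ is bounded and Lipschitz in $p$, with absolute constants. There (13) follows from Lemma 4 and the nonexpansiveness of $Z\mapsto Z/\max\{1,\|Z\|\}$.

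In the second region write $p=(p_0,\tilde p)$. For $p_0>0$ we have
$$\operatorname{dist}(x,X)\ge1/(2p_0),\qquad \tilde p\cdot\Phi\ge\|\tilde p\|-4p_0\ge1/2.$$
Along the arc at unit speed, $\|\dot x\|\le2/p_0^2$. The identity minus the projection on $X$ is nonexpansive, so $\|\dot\Phi\|\le4/p_0$ almost everywhere. Now $z/A$ is the normalization of
$$\big(1,\,-p_0\Phi/(\tilde p\cdot\Phi)\big).$$
The derivative of this vector is bounded by an absolute constant, and the vector tends to $(1,0)$ as $p_0\downarrow0$. This proves (13).

For a unit vector $p$ and any $q\ne0$, normalizing $q$ at most doubles its distance from $p$. Since $1/\rho=2R\sqrt T$, the required bounds on $\omega$ follow.

Finally, let $x^*=\rho(R\mathbf 1+y^*)$. Then $(1,x^*)$ is a positive equilibrium of norm at most 3. By (10) and $\|F\|\le4$,
$$(1,x^*)\cdot Z=\Phi\cdot(x-x^*)\ge\|\Phi\|\big(\rho/16+\operatorname{dist}(x,X)\big).$$
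On the other hand, $\|Z\|\le\|\Phi\|(3+\operatorname{dist}(x,X))$. The normalized equilibrium $p^*$ therefore satisfies
$$p^*\cdot z\ge\rho\|z\|/144\ge\rho\|z\|^2/(144A).$$
This also holds when $p_0\le0$, so (C2) holds globally with the constant required in (I). □

**Proof of Lemma 6.** We construct a function $V$ such that $p\succ q$ implies $V(p)>V(q)$. Put $V=+\infty$ when $p_0\le0$, and otherwise
$$V=\begin{cases}\operatorname{dist}(y,K)&\text{if }y\notin K,\\ -t(y)&\text{if }y\in K\text{ and }G_N(y)\ge1,\\ G_N(y)-1-N&\text{if }G_N(y)<1,\end{cases}$$
where $t(y)$ is the smallest $t$ with $G_t(y)=1$.

Let $p\succ q$. If $q_0\le0$, then $p\cdot z(q)\le0$ gives $p_0\le0$ and $z(p)=z(q)$, which is excluded. Thus $q_0>0$, and we may assume that $p_0>0$ as well. Let $y$ correspond to $q$ and $y'$ to $p$. If $z(q)=0$, then $G_N(y)\le1/2<G_N(y')$, and the claim follows.

Otherwise $p\cdot z(q)\le0$ means that $\Phi(y)\cdot(y'-y)\ge0$. Let $H$ be $\operatorname{dist}(\cdot,K)^2$, $G_{t(y)}$, or $G_N$, according to which of the three cases applies to $y$. The function $H$ is convex and differentiable, and $\nabla H(y)$ is a positive multiple of $\Phi(y)$. Hence $H(y')\ge H(y)$. In each of the three cases, strict inequality gives $V(p)>V(q)$.

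If equality holds, convexity gives $\nabla H(y)\cdot(y'-y)=0$ and $\nabla H(y')=\nabla H(y)$. Moreover, $y'$ falls under the same case as $y$, has the same value of $\chi$, and has $\Phi(y')$ in the direction of $\nabla H(y')$. Thus both $\Phi$ and $x\cdot\Phi$ agree at the two points. By (11), $z(p)=z(q)$, which contradicts $p\succ q$. □
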